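\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observ}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\boldsymbol{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cmin}{\underline{C}}
\newcommand{\Cmax}{\overline{C}}
\newcommand{\March}{\mathrm{March}}
\newcommand{\Accept}{\mathrm{Accept}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\inc}{\operatorname{inc}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\BB}{\mathcal{B}}

\title{Near-linear label-setting approximation of non-causal\\
Multimode Stochastic Shortest Path problems\\ with a bounded cost ratio.}
\author{Claude}
\date{Autonomous unpublished manuscript}

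\begin{document}
\maketitle

\begin{abstract}
Dijkstra-like and Dial-like methods solve a Multimode Stochastic Shortest Path
problem in nearly linear time if its costs satisfy a causality condition.
We show that causality is unnecessary once a small relative error is allowed.
Suppose that outdegrees are bounded and that, within each mode, a deterministic
transition costs at most $\rho$ times as much as the cheapest control.
We describe a fixed interleaving of Dial-like passes that approximates the value
function at all $M$ nodes within a factor $1+\eps$. For fixed $\rho$ and $\eps$,
it relabels each node $O(\log^D(M\Gamma))$ times, where
$D=\lceil 2\rho\ln(4\rho/\eps)\rceil$ and $\Gamma$ is the ratio of the largest
cost to the smallest. We also prove lower bounds for all methods that lower
initially infinite labels by local dynamic programming updates, in any order.
For costs in $[1,\rho]$ with any fixed $\rho>1$, the exponent of the logarithm
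must be at least $(1-o(1))\ln(1/\eps)/\ln\ln(1/\eps)$ as $\eps\to0$, and
$M^{1+o(1)}$ updates suffice in the worst case if and only if $\eps=M^{-o(1)}$.
\end{abstract}

\section{Introduction.}
\label{s:intro}

In a Stochastic Shortest Path (SSP) problem a controller steers a Markov chain on
$M$ nodes toward a target at the least expected cost \cite{BT}. For deterministic
problems with positive costs and bounded outdegrees, the label-setting methods of
Dijkstra \cite{Dijkstra} and Dial \cite{Dial} are very efficient. Their
stochastic versions rely on {\em causality}: every transition made by an optimal
policy should lead to a node of smaller value \cite{Bertsekas,Tsitsiklis}.
Without it one falls back on value iteration, which can take order $M^2$ local
updates even for a crude approximation.

Vladimirsky \cite{Vlad} introduced {\em Multimode SSPs} (MSSPs), in which the
controller selects a set of possible successors and then buys any probability
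distribution on that set. He found explicit conditions on the costs that imply
causality. Gaspard and Vladimirsky \cite{GV} later obtained such conditions for
the wider class of Opportunistically Stochastic Shortest Path problems. But
causality fails whenever it is optimal to accept a small risk of a setback in
exchange for a cheaper step. In the coin-tossing and multitasking examples of
\cite{Vlad}, one such setback can erase all the progress made so far. The
conclusions of \cite{Vlad} ask whether label-setting methods can be used to
{\em approximate} the value function of a non-causal problem.

The main contribution of this paper is a positive answer for MSSPs. It requires
no convexity or smoothness of the costs, no geometry or symmetry of the graph,
and no bound on the size of setbacks. The relevant parameter is the
{\em cost ratio} $\rho$, the largest factor by which a deterministic transition
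is more expensive than another control in the same mode. It can be read off the
data. For bounded outdegrees we prove the following.
\begin{enumerate}
\item
For fixed $\rho$ and $\eps$, an interleaving of $O(\log^D(M\Gamma))$ Dial-like
passes yields labels and a policy that are within a factor $1+\eps$ of optimal at
every node (Theorem \ref{thm:main}). Here
$D=\lceil 2\rho\ln(4\rho/\eps)\rceil$, and $\Gamma$ is the ratio of the extreme
costs in the whole problem. The labels are equally accurate in turn-based games
where an opponent chooses among deterministic transitions
(Remark \ref{rem:games}).
\item
An approximation is all that can be expected. If $\eps=M^{-a}$ with $0<a\le1$,
then every method that lowers initially infinite labels by local updates needs
$M^{1+a(1-1/\rho)-o(1)}$ of them on some problem with costs in $[1,\rho]$
(Theorem \ref{thm:high}).
\item
For the same methods and any fixed $\rho>1$, the growth of our exponent $D$ as
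$\eps\to0$ is optimal up to a factor $O(\log\log(1/\eps))$
(Theorem \ref{thm:fixed}).
\end{enumerate}
The lower bounds hold even if the order of updates is chosen with full knowledge
of the solution.

The closest prior results concern discretizations of Hamilton-Jacobi equations.
Mirebeau and Mansour \cite{MM} solve non-causal schemes for anisotropic Eikonal
equations in $O(M\log^2(M/\eps))$ operations by iterating in a narrow band around
the advancing front. Mirebeau and Mouheb \cite{MMo} choose the width of that band
adaptively. For such schemes their bounds are better than ours. There a
transition leads to a nearby gridpoint, whereas in an MSSP it can raise the value
by order $M$ transition costs. Theorem \ref{thm:high} shows that local updates
from above cannot achieve a bound of their form for all MSSPs. Dial-like methods
with overly wide buckets were used to approximate a causal scheme in
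\cite{YBS,RS}. Label-correcting and prioritized methods \cite{PBT,MG} are often
fast in practice. For finite control sets one can also use linear programming,
but the known bounds (e.g., \cite{BLL} for discounted problems) are at least
quadratic in $M$. We are not aware of a published subquadratic bound that covers
all MSSPs with fixed $\rho$ and $\eps$.

Section \ref{s:MSSP} describes the setting. The method is presented in Section
\ref{s:method} and the lower bounds in Section \ref{s:lower}. Section
\ref{s:conclusions} lists the limitations and some open problems.

\section{Multimode Stochastic Shortest Path Problems.}
\label{s:MSSP}

We follow \cite{Vlad}. The state space consists of $M\ge2$ nodes and an absorbing
target $\T$. Each node $x\ne\T$ has one or more {\em modes}. A mode is a list
$m=(z_1,\dots,z_{|m|})$ of distinct states other than $x$, and the modes of $x$
have total length at most $\kappa$. A control consists of a mode $m$ and a
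probability vector $\xi$. It costs $C^m(x,\xi)$ and leads to $z_j$ with
probability $\xi_j$. The costs are positive and continuous in $\xi$. We denote
the smallest and the largest of them by $\Cmin$ and $\Cmax$, and put
$\Gamma=\Cmax/\Cmin$. The deterministic controls $\xi=e_j$ are called {\em pure}.

For a vector of labels $V$ with entries in $[0,+\infty]$ and $V(\T)=0$, let
\begin{equation}
\label{eq:T}
(TV)(x)=\min_m\,\min_\xi\Big\{C^m(x,\xi)+\sum_j\xi_jV(z_j)\Big\},
\qquad (TV)(\T)=0,
\end{equation}
where $0\cdot\infty=0$. One evaluation of \eqref{eq:T} at one node is a
{\em local update}. As in \cite{Vlad}, it is counted as a single operation.

Nodes with no path to $\T$ have infinite value and can be deleted, so we assume
there are none. The value function $U$ is then the unique finite solution of
$U=TU$ \cite{BT}. Following a simple path by pure controls shows that
$U\le M\Cmax$.

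\subsection{The cost ratio.}
\label{ss:ratio}

We assume that a number $\rho\ge1$ is given such that
\[
\textbf{(A)}\qquad C^m(x,e_j)\le\rho\,C^m(x,\xi)
\qquad\text{for all } x,\ m,\ j \text{ and } \xi .
\]
This always holds with $\rho=\Gamma$. But (A) compares costs within one mode
only, so $\rho$ can be much smaller than $\Gamma$.

For the analysis, fix an optimal control at each $x\ne\T$. Let $c(x)$ be its cost
and $p_x(z)$ its transition probabilities, so that
\begin{equation}
\label{eq:opt}
U(x)=c(x)+\sum_z p_x(z)U(z).
\end{equation}
The {\em base} of $x$ is $b(x)=\max\{0,\,U(x)-\rho c(x)\}$.

\begin{observ}
\label{obs:base}
We have $c(x)\le U(x)-b(x)\le\rho c(x)$. If $p_x(z)>0$, then
$(TV)(x)\le\rho c(x)+V(z)$ for all $V$, and $U(z)\ge b(x)$. At least one such $z$
satisfies $U(z)\le U(x)-c(x)$.
\end{observ}
\begin{proof}
The first and last claims follow from \eqref{eq:opt}. By (A), the pure control
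leading to $z$ costs at most $\rho c(x)$. Taking $V=U$ gives $U(z)\ge b(x)$.
\end{proof}

Thus an optimal step cannot lower the value by much, although it can raise it
by a lot.

\subsection{Relabeling methods.}
\label{ss:relabel}

A {\em relabeling} of $x$ is the assignment $V(x):=(TV)(x)$. A
{\em relabeling method} starts with $V(\T)=0$ and $V=+\infty$ elsewhere, and
performs a finite sequence of relabelings.

\begin{observ}
\label{obs:mono}
In a relabeling method $U\le TV\le V$ at all times, and neither $V$ nor $TV$ ever
increases. If $V$ is finite, a stationary policy attaining the minima in
\eqref{eq:T} has expected total cost at most $V$.
\end{observ}
\begin{proof}
The first claim follows by induction from the monotonicity of $T$. Iterating
$TV\le V$ along the policy bounds the expected cost of any finite number of steps
by $V$.
\end{proof}

\begin{remark}[{\em Scope of the model}]
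By monotonicity, minimizing over fewer controls or using outdated labels never
produces smaller labels. So lower bounds for relabeling methods apply to
label-setting and label-correcting methods, and to Jacobi, Gauss-Seidel and
prioritized value iterations started from $+\infty$. They do not apply to methods
that evaluate policies by solving linear systems.
\end{remark}

\section{Label-setting with look-ahead.}
\label{s:method}

We first explain the idea informally. Suppose that above some level $y$ the error
$V-U$ is at most $E+\beta(U-y)$, and let $x$ have $U(x)=y+\rho c(x)$. Its optimal
successors are not below $y$, and their average height above $y$ is
$(\rho-1)c(x)$. So after a relabeling the error at $x$ is at most
$E+(1-1/\rho)\beta\,(U(x)-y)$. In other words, if the labels ahead of the front
have errors of slope $\beta$, the front can advance with errors of slope
$(1-1/\rho)\beta$. The labels ahead are supplied by the same procedure, run
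recursively at a lower accuracy. Pure controls end the recursion, with slope
$\rho-1$. This is affordable because a label at distance $2^j$ ahead of the front
needs refreshing only after the front has moved a comparable distance.

\subsection{The algorithm.}
\label{ss:algorithm}

Fix a bucket width $\delta>0$. For an integer {\em threshold} $s$, define

\medskip\noindent
$\Accept(s)$: \ while some node satisfies $(TV)(x)\le s\delta<V(x)$, relabel it.

\medskip\noindent
This relabels each node at most once. When it ends,
\begin{equation}
\label{eq:accept}
(TV)(x)\le s\delta\quad\Longrightarrow\quad V(x)\le s\delta .
\end{equation}
The Dial-like method of \cite{Vlad} corresponds to the thresholds $1,2,3,\dots$
Our method uses a different, non-monotone sequence of thresholds. For integers
$a,n,k\ge0$, define

\medskip\noindent
$\March(a,n,k)$:
\begin{enumerate}
\item
If $k\ge1$, call $\March(a,\,n+3,\,k-1)$. We refer to this as a
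{\em look-ahead}.
\item
If $n=0$, call $\Accept(a+1)$.\\
Otherwise call $\March(a,\,n-1,\,k)$ and then $\March(a+2^{n-1},\,n-1,\,k)$.
\end{enumerate}
The recursion terminates, since $n+4k$ drops by one in each recursive call.
Given $\eps\in(0,1]$, we run $\March(0,N,D)$ with
\begin{equation}
\label{eq:param}
\delta=\frac{\eps\,\Cmin}{4},\qquad
N=1+\Big\lfloor\log_2\frac{8M\Gamma}{\eps}\Big\rfloor,\qquad
D=\Big\lceil 2\rho\ln\frac{4\rho}{\eps}\Big\rceil .
\end{equation}

\subsection{The computational cost.}
\label{ss:cost}

\begin{lemma}
\label{lem:passes}
The calls to $\Accept$ in $\March(0,N,D)$ can be partitioned into at most
\[
P=2\cdot8^D\binom{N+4D}{D}
\]
subsequences (``passes''), each having consecutive increasing thresholds.
Each node is relabeled at most $P$ times.
\end{lemma}
\begin{proof}
Describe each call to $\Accept$ by the word of choices that leads to it in the
recursion. Write $*$ for a look-ahead, and the digit $0$ or $1$ for the first or
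second half. A digit chosen in a call with second argument $n$ has weight
$2^{n-1}$. The threshold is $1$ plus the total weight of the digits $1$.

A word with $r\le D$ stars has $N+3r$ digits. Fix the positions of the stars, in
one of at most $\binom{N+4r}{r}$ ways. This determines all weights. The second
argument goes from $N$ to $0$ and decreases only in unit steps. Hence each of the
weights $2^{N-1},\dots,2^0$ occurs, and their first occurrences come in this
order. Mark these $N$ digits, and fix the other $3r$ digits in one of $8^r$ ways.
The words that agree with these choices are executed in the lexicographic order
of their marked digits. So their thresholds are consecutive and increasing.
The number of passes is at most $\sum_{r\le D}8^r\binom{N+4r}{r}\le P$.

A node relabeled by $\Accept(s)$ has $V\le s\delta$ from then on, so it is not
relabeled again in the same pass.
\end{proof}

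Counts of this binomial form are familiar from quasi-polynomial algorithms for
parity games and from universal trees \cite{Parys,CDF}. They suggested the shape
of our recursion, though we use no results from that theory.

\begin{lemma}
\label{lem:time}
$\March(0,N,D)$ can be executed with at most $M+\kappa MP$ local updates and
$O\big((\kappa+N+D)\,MP\log M\big)$ other operations (arithmetic, rounding and
comparisons).
\end{lemma}
\begin{proof}
Store $TV$, and after each relabeling recompute it at the predecessors of the
relabeled node. There are at most $\kappa M$ arcs, which gives the first bound.

Call $x$ {\em active} if $[(TV)(x),V(x))$ contains a multiple of $\delta$. Keep
the active nodes in a balanced search tree ordered by $V$, with the minimum of
$TV$ stored for each subtree. Given $s_1\le s_2$, in $O(\log M)$ operations we
can find an active node with $V>s_1\delta$ and $TV\le s_2\delta$, or report that
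there is none. Such a node exists exactly when some threshold in $[s_1,s_2]$
would cause a relabeling. The case $s_1=s_2$ implements $\Accept$.

By induction, the set of thresholds used by $\March(a,n,k)$ is
$\{a+1,\dots,a+8^k2^n\}$. We test this range before each call and skip the call
if it would change nothing. Every executed call then contains a relabeling. The
recursion has depth $N+4D$ and each call has at most three children, so
$O((N+D)MP)$ calls are examined.
\end{proof}

\subsection{The accuracy.}
\label{ss:accuracy}

In this subsection we rescale the costs so that $\delta=1$. Put
\[
\sigma=\frac\eps2,\qquad \theta=1-\frac1{2\rho},\qquad
\alpha_k=1+\sigma+(\rho-1)\theta^k,\qquad
\Delta_k=\alpha_{k-1}-\alpha_k=\frac{(\rho-1)\theta^{k-1}}{2\rho}.
\]
We will use the inequalities
\begin{equation}
\label{eq:ineq}
\sigma c(x)\ge2,\qquad c(x)\ge1,\qquad
\Delta_{k+1}\le\Delta_k\le\tfrac12,\qquad \alpha_{k-1}\le2\alpha_k .
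\end{equation}
By Observation \ref{obs:mono}, an upper bound on $V$ or $TV$ remains true once it
has been established. The next lemma says that a call with third argument $k$
extends the labels with slope $\alpha_k$. The level $y$ appears only in the
analysis.

\begin{lemma}
\label{lem:main}
Let $y\ge0$ and $g(u)=a+\alpha_k(u-y)$. Suppose that, when $\March(a,n,k)$
begins,
\begin{align*}
\textup{\textbf{(H1)}}\quad & (TV)(x)\le g(U(x))
 &&\text{whenever } b(x)<y\le U(x);\\
\textup{\textbf{(H2)}}\quad & V(z)\le g(U(z))+1+\Delta_{k+1}\,(U(z)-y)
 &&\text{whenever } g(U(z))\ge a+2^n .
\end{align*}
Then, when it ends, $V(z)\le g(U(z))+1$ whenever $a\le g(U(z))<a+2^n$.
\end{lemma}
\begin{proof}
We use induction on $k$. Unfolding step 2 of the recursion divides the call into
{\em stages} $s=a,\dots,a+2^n-1$. Let $v(s)$ be the largest $j\le n$ such that
$2^j$ divides $s-a$. If $k\ge1$, stage $s$ begins with the look-aheads
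$\March(s,j+3,k-1)$ for $j=v(s),\dots,0$. In all cases it ends with
$\Accept(s+1)$. Put $y_s=y+(s-a)/\alpha_k$, so that $g(y_s)=s$ and
$y_{s+1}-y_s\le1$.

We prove by induction on $s$ that, once the stages before $s$ are complete,
\begin{align}
V(z)&\le g(U(z))+1 &&\text{whenever } y\le U(z)<y_s, \label{eq:I1}\\
(TV)(x)&\le g(U(x)) &&\text{whenever } k\ge1,\ b(x)<y_s \text{ and } U(x)\ge y.
\label{eq:I2}
\end{align}
For $s=a$, \eqref{eq:I1} is vacuous and \eqref{eq:I2} follows from (H1).
For $s=a+2^n$, \eqref{eq:I1} is the conclusion of the lemma. We now pass from
$s$ to $s+1$.

\medskip\noindent
{\em Step 1: extending \eqref{eq:I1}.}
The target causes no difficulty, since $V(\T)=0$. Let $x\ne\T$ satisfy
$y_s\le U(x)<y_{s+1}$. Then $b(x)\le U(x)-c(x)<y_s$. We claim that
$(TV)(x)\le g(U(x))$ at the beginning of the stage. If $k\ge1$, this is
\eqref{eq:I2}. If $k=0$ and $b(x)<y$, it is (H1). If $k=0$ and $b(x)\ge y$,
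Observation \ref{obs:base} gives a successor $z$ with
$y\le U(z)\le U(x)-c(x)<y_s$. Then \eqref{eq:I1} and $\alpha_0=\rho+\sigma$ yield
\[
(TV)(x)\le\rho c(x)+g(U(x))-\alpha_0c(x)+1\le g(U(x)).
\]
This proves the claim. Since $s\le g(U(x))<s+1$, property \eqref{eq:accept} gives
$V(x)\le s+1\le g(U(x))+1$ at the end of the stage.

The case $k=0$ is now complete, and we assume $k\ge1$.

\medskip\noindent
{\em Step 2: the labels ahead of the front.}
Write $u=U(z)-y_s$. We show that, after the first look-ahead of stage $s$,
\begin{align}
V(z)&\le s+1+\alpha_{k-1}u
 &&\text{whenever } 0\le\alpha_{k-1}u<8\cdot2^{v(s)}, \label{eq:near}\\
V(z)&\le s+1+(\alpha_{k-1}+\Delta_k)\,u
 &&\text{whenever } u\ge0. \label{eq:cone}
\end{align}
As part of the induction on $s$, we may use \eqref{eq:near} for all earlier
stages. Put $w=\alpha_{k-1}u$, and call $z$ {\em far} if $w\ge8\cdot2^{v(s)}$.
We first check that far nodes satisfy \eqref{eq:cone} before the stage begins.

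Suppose that $z$ is far and $w\le6\cdot2^n$. Take the least $j$ with
$w\le6\cdot2^j$. Then $v(s)<j\le n$ and $2^j<w/3$. Let $s'\le s$ be the last
stage for which $2^j$ divides $s'-a$. Then $0<s-s'<2^j$ and $v(s')\ge j$.
Moreover,
\[
\alpha_{k-1}\,(U(z)-y_{s'})=w+\frac{\alpha_{k-1}}{\alpha_k}(s-s')<8\cdot2^j .
\]
So \eqref{eq:near} for stage $s'$ applies to $z$ and gives
\[
V(z)\le s'+1+w+\frac{\alpha_{k-1}}{\alpha_k}(s-s')
= s+1+w+\Delta_k\,\frac{s-s'}{\alpha_k}.
\]
Since $(s-s')/\alpha_k<w/(3\alpha_k)\le u$, this implies \eqref{eq:cone}.

Suppose instead that $w>6\cdot2^n$. Then $\alpha_ku\ge w/2>2^n>s-a$. Hence
$g(U(z))=s+\alpha_ku\ge a+2^n$ and $U(z)-y\le2u$. By (H2),
\[
V(z)\le s+1+(\alpha_k+2\Delta_{k+1})\,u\le s+1+(\alpha_{k-1}+\Delta_k)\,u .
\]

We now apply the lemma for $k-1$ to the look-ahead $\March(s,v(s)+3,k-1)$, with
$y_s$ in place of $y$. Its line passes through $(y_s,s)$ with slope
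$\alpha_{k-1}\ge\alpha_k$, so \eqref{eq:I2} implies its hypothesis (H1). Its
hypothesis (H2) is exactly \eqref{eq:cone} for far nodes. Its conclusion is
\eqref{eq:near}, which in turn gives \eqref{eq:cone} for the nodes that are not
far.

\medskip\noindent
{\em Step 3: extending \eqref{eq:I2}.}
Let $y_s\le b(x)<y_{s+1}$, and write $c=c(x)$ and $h=U(x)-y_s\le\rho c+1$.
By Observation \ref{obs:base}, \eqref{eq:cone} applies to every $z$ with
$p_x(z)>0$. Using the optimal control at $x$ and \eqref{eq:opt}, we get
\begin{align*}
(TV)(x)&\le c+s+1+(\alpha_{k-1}+\Delta_k)(h-c)\\
&=g(U(x))+1+2\Delta_kh-(\alpha_{k-1}+\Delta_k-1)\,c .
\end{align*}
Here $2\Delta_kh\le(\rho-1)\theta^{k-1}c+1$, while
$\alpha_{k-1}-1=\sigma+(\rho-1)\theta^{k-1}$. Therefore
$(TV)(x)\le g(U(x))+2-\sigma c\le g(U(x))$ by \eqref{eq:ineq}.
\end{proof}

\begin{theorem}
\label{thm:main}
Consider any MSSP satisfying \textup{(A)}, and let $\eps\in(0,1]$. With the
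parameters \eqref{eq:param}, $\March(0,N,D)$ ends with
\[
U(x)\le V(x)\le(1+\eps)\,U(x)\qquad\text{for all } x,
\]
and a policy attaining the minima in $TV$ has expected cost at most $(1+\eps)U$.
Each node is relabeled at most $P=2\cdot8^D\binom{N+4D}{D}$ times, and the total
cost is $O((\kappa+N+D)MP\log M)$ operations, counting each local update as one.
For fixed $\rho$ and $\eps$, $P=O(\log^D(M\Gamma))$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:main} with $a=y=0$. Since $b\ge0$, (H1) is vacuous. By the
choice of $D$, $(\rho-1)\theta^D\le\rho e^{-D/(2\rho)}\le\eps/4$, so
$\alpha_D\le1+3\eps/4$. In units of $\delta$ we have $U\le4M\Gamma/\eps$. Thus
$\alpha_DU<2^N$, and (H2) is vacuous too. The lemma gives $V\le\alpha_DU+1$
everywhere, and $1\le\eps U(x)/4$ for $x\ne\T$. The remaining claims follow from
Observation \ref{obs:mono} and Lemmas \ref{lem:passes} and \ref{lem:time}.
\end{proof}

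Since $P\le2\,(8e(4+N/D))^D$, the parameters $\rho$ and $\eps$ may also vary
with $M$.

\begin{corollary}
\label{cor:almost}
If $\kappa$ is bounded, $\Gamma\le M^{O(1)}$ and
$\rho\ln(4\rho/\eps)=o(\log M)$, the total cost is $M^{1+o(1)}$.
\end{corollary}

\begin{remark}[{\em Causal problems}]
The first $2^N$ thresholds are $1,2,\dots,2^N$. If some optimal policy lowers the
value by more than $\delta$ in every transition, these thresholds already produce
$V=U$, as in \cite{Vlad}. Each node is then relabeled once, and all later calls
are skipped.
\end{remark}

\begin{remark}[{\em Smaller control sets}]
The proof uses only an optimal control and the pure controls leading to its
possible successors. So it also covers the Opportunistically Stochastic problems
of \cite{GV}, with $\rho$ bounding the ratio of these costs.
\end{remark}

\begin{remark}[{\em Turn-based games}]
\label{rem:games}
Suppose some nodes belong to an opponent, who chooses one of at most $\kappa$
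deterministic transitions with costs $C(x,z)\in[\Cmin,\Cmax]$. At these nodes
$(TV)(x)=\max_z\{C(x,z)+V(z)\}$. If $U=TU$ has a finite solution, the bounds of
Theorem \ref{thm:main} on $V$ and on the computational cost remain true.

Indeed, every $x\ne\T$ has a successor $z$ with $\Cmin\le U(x)-U(z)\le\Cmax$,
so $\Cmin\le U(x)\le M\Cmax$. In Lemma \ref{lem:main}, impose (H1) and
\eqref{eq:I2} at the minimizer's nodes only. At the opponent's nodes assume
instead that
\begin{equation}
\label{eq:game}
C(x,z)+V(z)\le g(U(x))
\end{equation}
whenever $U(z)<y\le U(x)$. This is vacuous for $y=0$. At stage $s$,
\eqref{eq:game} also holds when $y\le U(z)<y_s$, by \eqref{eq:I1} and the
inequalities $U(x)\ge C(x,z)+U(z)$ and $(\alpha_k-1)C(x,z)\ge1$. This supplies
the new hypothesis for the look-ahead in Step 2. It also proves the claim in
Step 1, since all successors of an opponent's node with $U(x)<y_{s+1}$ lie below
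$y_s$. Nothing else changes.
\end{remark}

\section{Lower bounds for relabeling methods.}
\label{s:lower}

Fix $\rho>1$. In the examples below all costs lie in $[1,\rho]$, and each node
has a single mode with at most two successors. A node with two successors offers
a {\em gamble}: a specified distribution $\xi$ that costs $1$. Both of its pure
controls cost $\rho$, and the cost is linear between each of them and the gamble.
The minimum in \eqref{eq:T} is therefore attained at one of these three controls.
We write $e=V-U\ge0$ for the error.

\subsection{High accuracy.}
\label{ss:high}

\begin{example}
\label{ex:restart}
Let $1<\tau<\rho$. Take a complete binary tree with root $r$, depth $h$ and $2^h$
leaves, together with nodes $1,\dots,K$ and the target $0$. The gamble at an
inner node of the tree is a fair choice between its children. Each leaf leads to
$K$ at cost $1$. The gamble at $\ell\in\{1,\dots,K\}$ leads to $r$ with
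probability
\[
p_\ell=\frac{\tau-1}{\tau(K-\ell+1)+h+1},
\]
and to $\ell-1$ otherwise. Substitution in $U=TU$ shows that $U(\ell)=\tau\ell$
and that $U=\tau K+1+i$ at height $i$ in the tree. All gambles are optimal.
\end{example}

\begin{theorem}
\label{thm:high}
Let $\rho>1$, $0<a\le1$ and $0<\gamma<1-1/\rho$. For all large $M$ there is an
MSSP with at most $M$ nodes, $\kappa=2$ and costs in $[1,\rho]$, on which every
relabeling method needs at least $M^{1+a\gamma}$ relabelings to reach
$V\le(1+M^{-a})U$.
\end{theorem}
\begin{proof}
Use Example \ref{ex:restart} with $\tau<\rho$ chosen so that
$\mu=1-1/\tau>\gamma$, and put $d=\rho-\tau$. Let $2^h$ be the largest power of
$2$ not exceeding $M/4$, and let
$K=\lfloor\min\{1/2,\,d/(2\tau)\}\,M^a\rfloor$. The required accuracy implies
$e(K)\le d/2$. The probability of passing from $K$ to $0$ without a restart is
\[
\pi=\prod_\ell(1-p_\ell)
\le\exp\Big(-\sum_{i=1}^K\frac{\mu}{i+h+1}\Big)
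\le\Big(\frac{h+2}{K}\Big)^{\mu}.
\]

Put $\bar e=\min\{d,e\}$. Each control of cost $\rho$ is suboptimal by at least
$d$. Since $V\ge TV$, it follows that $\bar e(x)\ge\sum_zp_x(z)\bar e(z)$ at all
times. Hence $\bar e(K)\ge(1-\pi)\bar e(r)$, the number $\bar e(r)$ is at least
the mean of $\bar e$ over the leaves, and $\bar e\ge\bar e(K)$ at every leaf.

Consider at most $2^{h-1}$ consecutive relabelings, and let $f$ and $f'$ be the
values of $\bar e(K)$ before and after them. At least half of the leaves keep
their labels. So $f'\ge(1-\pi)(f+f')/2$, and thus $f'\ge(1-2\pi)f$. Initially
$\bar e(K)=d$. Halving it takes at least $1/(4\pi)$ such groups of relabelings.
Their total number is $\Omega\big(M(M^a/\log M)^\mu\big)$, which exceeds
$M^{1+a\gamma}$ for large $M$.
\end{proof}

Together with Corollary \ref{cor:almost}, this identifies the accuracy attainable
in almost linear time.

\begin{corollary}
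Fix $\rho>1$ and $\kappa\ge2$, and let $\eps=\eps(M)\in(0,1]$. Relabeling methods
can reach $V\le(1+\eps)U$ with $M^{1+o(1)}$ relabelings on all MSSPs with at most
$M$ nodes and costs in $[1,\rho]$ if and only if $\eps=M^{-o(1)}$.
\end{corollary}

\subsection{Fixed accuracy.}
\label{ss:fixed}

We now show that nested look-aheads cannot be avoided when setbacks of many
different sizes are present. In this subsection $D\ge1$ is an arbitrary fixed
integer, unrelated to \eqref{eq:param}, and
\[
\tau=\frac{1+\rho}2,\qquad \mu=1-\frac1\tau,\qquad
r_k=\Big(\frac{\mu}{64D}\Big)^k .
\]
Note that $\rho-\tau=\tau-1\ge\mu$.

\begin{example}
\label{ex:scales}
Given an integer $q\ge1$, let $B$ be the least even integer exceeding
$4q^D/r_D$, and put $L_j=B^j$. The nodes are $1,\dots,M$ and the target is $0$.
A node $\ell$ has {\em type} $j\in\{1,\dots,Dq\}$ if $\ell\equiv j\pmod{Dq}$.
Its gamble leads to $\ell-1+L_j$ with probability $\mu/L_j$, and to $\ell-1$
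otherwise. If $\ell-1+L_j>M$, the node has instead a single transition, to
$\ell-1$, of cost $\tau$. Since $1+\tau\mu=\tau$, the value function is
$U(\ell)=\tau\ell$.
\end{example}

In this example $0=e(0)\le e(1)\le\dots\le e(M)$ at all times. Indeed, as long as
this holds, a relabeling of a gambling node sets
\begin{equation}
\label{eq:err}
e(\ell):=\min\Big\{e(\ell-1)+\rho-\tau,\ \
\Big(1-\frac{\mu}{L_j}\Big)e(\ell-1)+\frac{\mu}{L_j}\,e(\ell-1+L_j)\Big\},
\end{equation}
and a relabeling of any other node sets $e(\ell):=e(\ell-1)$. The new error is at
least $e(\ell-1)$, and by Observation \ref{obs:mono} it is at most the old one.

Fix a finite sequence of relabelings. Those that produce a finite label will be
called {\em events}. The {\em level} of an event $E$ is the relabeled node
$\ell$, and $\val(E)$ is the new error at $\ell$. We add an initial event of
level $0$ and value $0$. The {\em parent} of $E$ is the last earlier event of
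level $\ell-1$, and $\inc(E)\ge0$ is the value of $E$ minus that of its parent.
Among the events of one level, a later event never has a larger value.

A {\em chain} $Z$ over $[u,v]$ is a sequence of events $Z_u,\dots,Z_v$ of levels
$u,\dots,v$, each of which is the parent of the next. Its {\em length} is $L=v-u$
and its {\em rise} is $\val(Z_v)-\val(Z_u)$. Its {\em box} $\BB(Z)$ consists of
the events of levels $\ell\in(u,v]$ that are not later than $Z_\ell$ and have
value at most $\val(Z_v)+L$.

\begin{lemma}
\label{lem:box}
Let $0\le k\le D$. If a chain $Z$ has length $L\ge B^{kq+1}/2$ and rise at most
$r_kL$, then $|\BB(Z)|\ge L\,(q/16)^k$.
\end{lemma}
\begin{proof}
For $k=0$ the box contains $Z_{u+1},\dots,Z_v$. Let $k\ge1$, and write
$\BB=\BB(Z)$ and $h=\val(Z_v)$. We may assume that $|\BB|\le Lq^k$. Put
$\omega=r_k/q^k$, so that $\omega B>4$.

\medskip\noindent
{\em Step 1: choosing a front.}
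The chain $Z$ might merely repeat earlier work, so we first replace it. A
{\em track} is a sequence of events $E_u,\dots,E_v$ of levels $u,\dots,v$ that
occur in this order, with each $E_\ell$ not later than $Z_\ell$. Let $\rank(E)$
be the number of events in $\BB$ that have the same level as $E$ and are not
later than $E$. Choose a track minimizing the weight
\[
\val(E_u)+\sum_{\ell=u+1}^v\big(\inc(E_\ell)+\omega\rank(E_\ell)\big),
\]
and put $H(\ell)=\val(E_\ell)$. The weight of $Z$ is
$h+\omega|\BB|\le h+r_kL$. Since $E_{\ell-1}$ is not later than the parent of
$E_\ell$, we have
\begin{equation}
\label{eq:step}
H(\ell)\le H(\ell-1)+\inc(E_\ell).
\end{equation}
Also $H(u)\ge\val(Z_u)\ge h-r_kL$. Consequently,
\begin{equation}
\label{eq:track}
H(\ell)\le h+r_kL\quad\text{for all }\ell,
\qquad\qquad \sum_{\ell=u+1}^v\inc(E_\ell)\le2r_kL .
\end{equation}
In particular, $E_\ell\in\BB$ for $\ell>u$.

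\medskip\noindent
{\em Step 2: events ahead of the front have larger values.}
We claim that, if $u<\ell'\le\ell\le v$ and an event $F$ of level $\ell$ is
earlier than $E_{\ell'}$, then
\begin{equation}
\label{eq:gap}
\val(F)\ge H(\ell)+\omega\,(\ell-\ell').
\end{equation}
Let $F_\ell=F$, and let $F_{i-1}$ be the parent of $F_i$. Then $F_i$ is earlier
than $E_i$ for $\ell'\le i\le\ell$. Let $i_0\ge u$ be the least level such that
this holds for all $i\in[i_0,\ell]$. Replacing $E_i$ by $F_i$ on $[i_0,\ell]$
gives another track: if $i_0>u$, then $E_{i_0-1}$ is not later than $F_{i_0-1}$
and so precedes $F_{i_0}$. The sum of ranks drops by at least $\ell-\ell'$.

The rest of the weight grows by at most $\val(F)-H(\ell)$. If $i_0=u$, this is
immediate from \eqref{eq:step}. If $i_0>u$, the new increments sum to
$\val(F)-\val(F_{i_0-1})$. By \eqref{eq:step}, the old ones sum to at least
$H(\ell)-\val(G)$, where $G$ is the parent of $E_{i_0}$. Since $G$ is not earlier
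than $F_{i_0-1}$, we have $\val(G)\le\val(F_{i_0-1})$, as needed. Now
\eqref{eq:gap} follows from the minimality of the track.

\medskip\noindent
{\em Step 3: finding shorter chains.}
For each of the $q$ types $j$ with $(k-1)q<j\le kq$ we have $L_j\le2L/B$. Choose
$\lfloor L/(2L_j)\rfloor\ge L/(4L_j)$ disjoint {\em $j$-blocks} of $2L_j$
consecutive levels in $(u,v]$. Give each $j$-block the mass $L_j$. The total mass
of all blocks is at least $qL/4$.

Call a $j$-block {\em good} if its lower half contains a level $\ell'$ of type
$j$ with $\inc(E_{\ell'})\le32Dr_k$. The lower half contains at least
$L_j/(2Dq)$ levels of type $j$. If the block is not good, they contribute at
least $16r_kL_j/q$ to the sum in \eqref{eq:track}, and no level is counted for
two blocks. So these blocks have total mass at most $qL/8$. The good blocks
therefore have total mass at least $qL/8$.

Take a good $j$-block and fix such a level $\ell'$. The level $\ell'-1+L_j$ lies
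in the block, so $\ell'$ is a gambling node. Since
$32Dr_k=\mu r_{k-1}/2<\rho-\tau$, the event $E_{\ell'}$ used the second term in
\eqref{eq:err}. At that time, therefore,
\[
e(\ell'-1+L_j)-e(\ell'-1)=\inc(E_{\ell'})\,L_j/\mu\le r_{k-1}L_j/2 .
\]
Let $Z'$ be the chain of length $L_j/2$ that ends at the last event of level
$\ell'-1+L_j$ before $E_{\ell'}$. Errors are nonincreasing in time and
nondecreasing in the level, so all values on $Z'$ are at least this $e(\ell'-1)$.
Hence $Z'$ has rise at most $r_{k-1}L_j/2$, and its last value is at most
$H(\ell')+L_j/2$. Its length is at least $B^{(k-1)q+1}/2$. By induction,
\begin{equation}
\label{eq:sub}
|\BB(Z')|\ge\frac{L_j}{2}\Big(\frac q{16}\Big)^{k-1}.
\end{equation}
Every $F\in\BB(Z')$ is earlier than $E_{\ell'}$. Its level $\ell$ lies in the
block, and
\begin{equation}
\label{eq:where}
L_j/2\le\ell-\ell'<L_j,\qquad \val(F)\le H(\ell')+L_j .
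\end{equation}
By \eqref{eq:track}, $\val(F)\le h+r_kL+L_j\le h+L$. Thus $\BB(Z')\subset\BB$.

\medskip\noindent
{\em Step 4: these boxes are disjoint.}
Boxes of the same type occupy different levels. Suppose an event $F$ belongs to
two boxes of types $j_1<j_2$, with chosen levels $\ell_1$ and $\ell_2$. By
\eqref{eq:where},
\[
\ell_1-\ell_2\ge L_{j_2}/2-L_{j_1}\ge BL_{j_1}/4 .
\]
The ancestor $F'$ of $F$ at level $\ell_1$ is earlier than $E_{\ell_2}$. So
\eqref{eq:gap} gives
\[
\val(F)\ge\val(F')\ge H(\ell_1)+\omega BL_{j_1}/4>H(\ell_1)+L_{j_1},
\]
which contradicts \eqref{eq:where}. Summing \eqref{eq:sub} over the good blocks
now yields $|\BB|\ge(qL/16)(q/16)^{k-1}$.
\end{proof}

\begin{theorem}
\label{thm:fixed}
Fix $\rho>1$, an integer $D\ge1$, and $\eps\le r_D/\tau$. For all large $M$ there
is an MSSP with $M$ nodes, $\kappa=2$ and costs in $[1,\rho]$, on which every
relabeling method needs
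\[
\Omega\bigg(M\Big(\frac{\log M}{\log\log M}\Big)^{D}\bigg)
\]
relabelings to reach $V\le(1+\eps)U$. The implied constant depends on $D$.
\end{theorem}
\begin{proof}
Use Example \ref{ex:scales} with $q=\lfloor\ln M/(2D^2\ln\ln M)\rfloor$. Then
$\ln B\le D\ln\ln M+O(1)$, so $B^{Dq+1}\le M$ for large $M$. If
$V\le(1+\eps)U$, the chain over $[0,M]$ that ends at the last event of level $M$
has rise at most $\eps\tau M\le r_DM$. By Lemma \ref{lem:box} there are at least
$M(q/16)^D$ events.
\end{proof}

For fixed $\rho>1$ and $\eps\to0$, the largest $D$ allowed in Theorem
\ref{thm:fixed} is $(1-o(1))\ln(1/\eps)/\ln\ln(1/\eps)$. The exponent achieved in
Theorem \ref{thm:main} is $(2\rho+o(1))\ln(1/\eps)$.

\section{Conclusions.}
\label{s:conclusions}

We showed that, for bounded outdegrees, a fixed cost ratio and a fixed relative
error, label-setting approximates every MSSP with polylogarithmic work per node.
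Causality is replaced by a property that all MSSPs share: any outcome of a
randomized control can also be bought deterministically. For costs in a fixed
interval, we determined exactly which accuracies relabeling methods can reach in
almost linear time.

These results are asymptotic. Our bound on the number of passes is very large
even for moderate $\rho$ and $\eps$. The method does no work on passes that would
change nothing, so its actual cost may be far smaller, but we have not tested it
numerically. On grids with local stencils the narrow band methods of
\cite{MM,MMo} have better guarantees.

Several questions remain open. There is a factor $\log\log(1/\eps)$ between our
upper and lower bounds on the exponent, and we do not know its correct dependence
on $\rho$. It would be useful to launch look-aheads adaptively, only at the
scales where setbacks actually occur. Finally, our lower bounds do not cover
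methods that combine label-setting with policy evaluation. We do not know whether
such methods can solve all MSSPs with a bounded cost ratio to high accuracy in
nearly linear time.

\end{document}
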